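# The Competitive Complexity Ratio with Correlated Predictors

Claude

*Autonomous unpublished manuscript*

Abstract — **Stine and Foster showed that the minimax competitive complexity ratio is $\rho_0\approx3.26863$ for a normal mean and for orthogonal regression. We consider Gaussian regression with known variance and an arbitrary design, against experts who confine each coefficient to an interval containing zero. For every design of full column rank the minimax ratio is at most $\rho_0$, with equality exactly when the predictors are orthogonal. Without the rank condition, the supremum of the minimax ratio over designs with $p$ predictors is $(1+o(1))\ln p/\ln\ln p$.**

## I. INTRODUCTION

A Gaussian model with an unrestricted mean has infinite parametric complexity, so no code for it has bounded regret. Several remedies are discussed in [4] and [7]. The one proposed by Stine and Foster [14] compares a code with experts, each of whom is told an interval that contains both zero and the mean. The competitive complexity ratio is the largest factor by which the regret of the code exceeds that of the best expert. Their main theorem gives its minimax value, $\rho_0\approx3.26863$, and independence carries this value over to orthogonal regression.

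Correlation among the predictors changes both sides of the comparison. The code can no longer treat the estimated coefficients as independent. The experts also gain, because a box of coefficients has smaller parametric complexity when the predictors are correlated. One might therefore expect the ratio to grow with the dimension or with the degree of collinearity.

We show that $\rho_0$ remains an upper bound whenever the predictors are linearly independent, and that among such designs only the orthogonal ones reach it (Theorem 1). For $p$ predictors of rank $d$, the ratio is at most $6+4\pi\ln(p/d)$. Its supremum over all designs is asymptotic to $\ln p/\ln\ln p$ (Theorem 2). As in the main theorem of [14], the variance is known, the intervals contain zero, and code lengths are real valued.

Two later lines of work are close to ours. Mourtada [10] identified the Gaussian parametric complexity of a convex set with the logarithm of its Wills functional, and proved that contractions do not increase it. That comparison does not settle our problem, since passing from orthonormal to correlated unit predictors is not a contraction and also changes the regret of the experts. Miyaguchi and Yamanishi [9] bounded penalized versions of the parametric complexity for smooth losses and separable penalties such as the $\ell_1$ norm. The penalty that arises here is not separable, and it depends on the design. We know of no earlier bound on the minimax ratio of [14] for general designs.

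Section II reduces the ratio to an integral, and Section III collects facts about the scalar problem. Section IV adds predictors one at a time and shows that an orthogonal one is the most expensive. Section V removes the rank condition, and Section VI discusses the results.

## II. PARAMETRIC COMPLEXITY IN REGRESSION

Let $Y\sim N(X\theta,\sigma^2I_n)$, where $X$ has nonzero columns $x_1,\dots,x_p$ and rank $d$. We use natural logarithms and choose units with $2\pi\sigma^2=1$, so the likelihood is $\exp(-\pi|Y-X\theta|^2)$. Let $z$ be the projection of $Y$ on the column space. A code is a function $q\ge0$ with integral at most one. Its regret relative to the unrestricted maximum likelihood fit is $-\ln q(Y)-\pi|Y-z|^2$.

An expert is a bounded box $A=\prod_j[a_j,b_j]$ with $a_j\le0\le b_j$. Rescaling a column preserves this class, so we take $|x_j|=1$. The expert uses the normalized maximum likelihood code [13] for $\theta\in A$. Its regret is $\ln W(XA)+\pi\operatorname{dist}(z,XA)^2$, where

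$$W(Z)=\int e^{-\pi\operatorname{dist}(y,Z)^2}dy \tag{1}$$

is the Wills functional ([8], [10]).

Let $Z$ be compact and convex, and let $\Pi$ project onto $v^\perp$. Adding the segment $[0,v]$ to $Z$ inserts, on each line parallel to $v$, a plateau of length $|v|$ at the maximum of the integrand in (1). Hence

$$W(Z+[0,v])=W(Z)+|v|\,W(\Pi Z). \tag{2}$$

Write $v_j=\theta_jx_j$, $Z(\theta)=\sum_j[0,v_j]$ and $W(\theta)=W(Z(\theta))$. Iterating (2) gives the classical zonotope formula (compare [12])

$$W(\theta)=\sum_{S\subset\{1,\dots,p\}}\operatorname{vol}(v_S),\qquad 1+\sum_j|\theta_j|\le W(\theta)\le\prod_j(1+|\theta_j|). \tag{3}$$

Here $\operatorname{vol}(v_S)$ is the $|S|$-dimensional volume of the parallelepiped spanned by the $v_j$ with $j\in S$, and the empty set contributes 1.

When $\theta$ ranges over a closed orthant, $\operatorname{dist}(y,Z(\theta))^2$ is jointly convex in $(y,\theta)$. Marginals of log-concave functions are log-concave [11], so *$\ln W(\theta)$ is concave on each closed orthant*. See [1] for this approach to the Wills functional.

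A box that contains $\theta$ also contains the box with opposite corners $0$ and $\theta$. The best expert therefore has regret

$$R_X(z)=\min_\theta\left\{\ln W(\theta)+\pi|z-X\theta|^2\right\}. \tag{4}$$

Requiring intervals of positive length, as in [14], gives the same infimum. The function $R_X$ is continuous, because $R_X(z)-\pi|z|^2$ is finite and concave. By (3),

$$R_X(z)\ge R_1(|z|),\qquad R_1(u)=\min_{t\ge0}\left\{\ln(1+t)+\pi(|u|-t)^2\right\}. \tag{5}$$

We will use (4) on any Euclidean space $\mathbf R^m$ that contains the columns. On that space, put

$$V_X(s)=\operatorname{vol}\{R_X\le s\},\qquad Q_X(\rho)=\int_{\mathbf R^m}e^{-\rho R_X}=\int_0^\infty\rho e^{-\rho s}V_X(s)\,ds. \tag{6}$$

A code has regret at most $\rho R_X(z)$ for all $Y$ exactly when

$$q(Y)\ge\exp\left(-\pi|Y-z|^2-\rho R_X(z)\right). \tag{7}$$

Thus, by the equalizing argument of [14], the minimax ratio $\rho(X)$ is the least $\rho$ for which $Q_X(\rho)\le1$ on the column space. In particular, $\rho_0$ is the root of $Q_1(\rho)=1$, where $Q_1(\rho)=\int_{\mathbf R}e^{-\rho R_1}$.

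## III. THE SCALAR REGRET

For $s\ge0$, the set $\{R_1\le s\}$ is the interval $[-J(s),J(s)]$, where

$$J(s)=\max\{t+w:\ t,w\ge0,\ \ln(1+t)+\pi w^2\le s\}. \tag{8}$$

Put $s_0=1/(4\pi)$. The objective in (5) is strictly convex in $t$, and minimizing it gives $J(s)=\sqrt{s/\pi}$ for $s\le s_0$. For $s>s_0$, define $T>1$ by $s=\ln T+s_0/T^2$. Then

$$J=T-1+\frac1{2\pi T},\qquad J'=T,\qquad J''=\frac{T^3}{T^2-1/(2\pi)}.$$

Set $J=0$ for $s<0$. These formulas and (8) show that

$$e^{-s}J(s)\text{ is nondecreasing},\qquad e^s-1\le J(s)\le e^s-1+\frac1{2\pi}\quad(s\ge0). \tag{9}$$

Let $\Delta(s)=J(s)-\sqrt{s/\pi}$ for $s\ge s_0$, and $\Delta(s)=0$ otherwise. This function is continuously differentiable. Define

$$M(s)=2\int_{\mathbf R}\Delta'(s-\pi w^2)\,dw,\qquad K(s)=\mathbf 1\{s\ge0\}+M(s).$$

Polar coordinates give

$$\int_0^\infty M(s-\pi r^2)\,dr=\Delta(s),\qquad\int_0^\infty K(s-\pi r^2)\,dr=J(s). \tag{10}$$

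So the kernel $K$ converts the regret $\pi u^2$, obtained with no predictor, into the level sets of the regret with one predictor. We need three further properties.

*Convexity.* The function $M$ vanishes for $s\le s_0$. For $s>s_0$,

$$M'(s)=\frac2{\sqrt\pi}\int_{s_0}^s\frac{\Delta''(v)}{\sqrt{s-v}}\,dv,\qquad\Delta''(v)=\bigl(J''(v)-1\bigr)+1+\frac{v^{-3/2}}{4\sqrt\pi}.$$

The term $J''-1$ is nonnegative and nondecreasing, and hence so is its contribution to $M'$. The other two terms contribute $(2/\sqrt\pi)\sqrt{s-s_0}\,(2+1/s)$. The derivative of this expression has the sign of $2s^2-s+2s_0$, which is positive because $16s_0>1$. Thus $M$ is nonnegative, nondecreasing and convex on $\mathbf R$.

*Tails.* Since $J'-\Delta'=1/(2\sqrt{\pi s})$ for $s>0$, we have

$$K(s)=2\int_{\mathbf R}J'(s-\pi w^2)\,dw=\frac2{\sqrt\pi}\int_0^s\frac{J'(v)}{\sqrt{s-v}}\,dv\qquad(s>0). \tag{11}$$

For $c\ge0$, polar coordinates on the half-plane $r>c$ give

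$$\int_c^\infty K(s-\pi r^2)\,dr=\frac1\pi\int_{-\pi/2}^{\pi/2}J(s-\pi c^2\sec^2\vartheta)\,d\vartheta. \tag{12}$$

The same calculation gives Craig's formula for the Gaussian tail [3],

$$G(c):=\int_c^\infty2e^{-\pi r^2}dr=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{-\pi c^2\sec^2\vartheta}d\vartheta. \tag{13}$$

*A lower bound.* For all $v>0$,

$$e^v\bigl(e^v-J'(v)\bigr)\le e^{s_0}(e^{s_0}-1)<0.09.$$

For $v\le s_0$ this holds because $J'\ge1$. For $v>s_0$ the left side equals $s_0e^y(e^y-1)/y$ with $y=s_0/T^2<s_0$. Insert $J'(v)\ge e^v-0.09e^{-v}$ and $e^{-v}\le(2ev)^{-1/2}$ in (11) to get

$$\tfrac12K(s)\ge e^s-e^s\operatorname{erfc}(\sqrt s)-0.09\sqrt{\pi/(2e)}.$$

The function $e^s\operatorname{erfc}(\sqrt s)$ is decreasing and is below $0.428$ at $s=1$. The last term is below $0.069$. Hence

$$K(s)\ge2e^s-1\qquad(s\ge1). \tag{14}$$

## IV. RESULTS FOR DESIGNS OF FULL RANK

Write $X=(X',x)$, where $X'$ may be empty. We compare $R_X$ with $R_{X'}$ along lines parallel to $x$. No rank condition is used until the end of the section.

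Fix a coefficient vector $\theta$ for $X'$ and a point $z\in\mathbf R^m$. Let $Z=Z(\theta)$, let $\Pi$ project onto $x^\perp$, and put

$$H=\frac{W(Z)}{W(\Pi Z)},\qquad\psi(u)=R_{X'}(z+ux)-\ln W(\theta)-\pi|z-X'\theta|^2.$$

Note that $\psi(0)\le0$. By (2), giving $x$ the coefficient $\tau$ costs the expert $\ln(1+|\tau|/H)$. A large $H$ makes the new predictor cheap. We show that it also forces the level sets of $\psi$ to be long, so that the old predictors already cover a proportionate part of the line.

*A bound on $H$.* Let $Z_0=(Z-Z)/2=\sum_j[-v_j/2,v_j/2]$, and define

$$N(u)=\operatorname{dist}(ux,Z_0),\qquad\omega(r)=\max\{u:N(u)\le r\}\quad(r\ge0).$$

The function $N$ is even and convex, so $\omega$ is increasing and concave. The measure $d\omega$ on $[0,\infty)$ is the image under $N$ of Lebesgue measure on $[0,\infty)$. It consists of an atom $\omega(0)$ at zero and a nonincreasing density. We claim that

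$$H\le\int_{\mathbf R}e^{-\pi N(u)^2}du=\int2e^{-\pi r^2}d\omega(r)\le2\omega(1/2). \tag{15}$$

On a line parallel to $x$, take a point $y$ nearest to $Z$, and let $c$ be its projection on $Z$. Then $y-c\perp x$, and $\langle y-c,c-c'\rangle\ge0$ for all $c'\in Z$. Expanding the square gives

$$\operatorname{dist}(y+ux,Z)^2\ge\operatorname{dist}(\Pi y,\Pi Z)^2+\operatorname{dist}(c+ux,Z)^2.$$

If $c+u_1x$ and $c+u_2x$ both lie within $r$ of $Z$, then $N((u_2-u_1)/2)\le r$. So $\{u:\operatorname{dist}(c+ux,Z)\le r\}$ has length at most $2\omega(r)$, which is the length of $\{N\le r\}$. Integrating (1) along the lines and then over $x^\perp$ proves the first inequality in (15). The integral in (15) is the mean of $2\omega(r)$ under the density $2\pi re^{-\pi r^2}$. This density has mean $1/2$, so Jensen's inequality gives the second.

*Two majorants of $\psi$.* For $L>0$, put $h(L)=\operatorname{dist}(Lx,2Z_0)/L=2N(L/2)/L$. Write

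$$Lx=\sum_j\epsilon_jv_j+\nu,\qquad|\epsilon_j|\le1,\quad|\nu|=Lh(L).$$

For $|u|\le L$, fit $z+ux$ with the coefficients $\theta_j(1+u\epsilon_j/L)$. These stay in one closed orthant, where $W$ is a polynomial and $\ln W$ is concave. As a function of $u$, $\ln W$ therefore lies below its tangent at zero. The residual is $z-X'\theta+u\nu/L$. Hence there is a number $\ell$, depending on $L$, such that

$$\psi(u)\le\ell u+\pi h(L)^2u^2\qquad(|u|\le L). \tag{16}$$

The second majorant holds on the whole line. We claim that for some $\xi\in\mathbf R$,

$$\psi(u)\le B_\xi(u):=\pi N(\xi+u)^2-\pi N(\xi)^2\qquad(u\in\mathbf R). \tag{17}$$

Let $a,b>0$ and $L=a+b$. For any $\xi$, let $\nu_+$ and $\nu_-$ be the residuals of $(\xi+a)x$ and $(\xi-b)x$ from their projections on $Z_0$. Convexity of $Z_0$ gives $N(\xi)\le|b\nu_++a\nu_-|/L$. Also $\nu_+-\nu_-\in Lx-2Z_0$, so $|\nu_+-\nu_-|\ge Lh(L)$. Therefore

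$$\begin{aligned}\frac{B_\xi(a)}a+\frac{B_\xi(-b)}b&\ge\pi\left(\frac{|\nu_+|^2}a+\frac{|\nu_-|^2}b-\frac{|b\nu_++a\nu_-|^2}{abL}\right)=\frac{\pi|\nu_+-\nu_-|^2}L\\&\ge\pi Lh(L)^2\ge\frac{\psi(a)}a+\frac{\psi(-b)}b,\end{aligned}$$

where the last step is (16).

Let $U_+$ be the set of $\xi$ for which (17) fails at some $u>0$, and define $U_-$ likewise for $u<0$. Both sets are open, and the last display shows that they are disjoint. Neither is the whole line. Indeed, keeping $\theta$ fixed gives $\psi(u)\le\pi u^2+c_1|u|$ for some $c_1$. The function $N(u)^2-u^2=\min_{y\in Z_0}(|y|^2-2u\langle y,x\rangle)$ is Lipschitz, so $B_\xi(u)\ge\pi u^2+2\pi\xi u-c_2|u|$ with $c_2$ independent of $\xi$. Thus $U_+$ omits all large positive $\xi$, and $U_-$ omits all large negative $\xi$. Since $\mathbf R$ is connected, some $\xi$ lies in neither set. This proves (17).

*The main estimate.* Let $D\ge0$ and $t=e^D-1$. Let $\Gamma$ be the connected component of $\{\psi\le D\}$ that contains zero. We now prove

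$$tH\le\sup\Gamma+\frac12\int_\Gamma M(D-\psi(u))\,du. \tag{18}$$

*Case 1: $D\le3/2$.* By (15), $N(H/2)\le1/2$, so $h(H)\le1/H$. Then (16) gives $\psi(Hu)\le\ell u+\pi u^2$ for $|u|\le1$. It suffices to prove $\beta(\ell)+\mu(\ell)\ge t$ for every $\ell$, where

$$\beta(\ell)=\max\{u\in[0,1]:\ell u+\pi u^2\le D\},\qquad\mu(\ell)=\frac12\int_{-1}^1M(D-\ell u-\pi u^2)\,du.$$

If $|\ell|\le\pi-D$, the whole set $\{u:\ell u+\pi u^2\le D\}$ lies in $[-1,1]$. With $w=\ell/(2\pi)$, completing the square and using (10) gives

$$\beta(\ell)=\sqrt{D/\pi+w^2}-w,\qquad\mu(\ell)=\Delta(D+\pi w^2).$$

The sum is $J(D+\pi w^2)-w$, which is at least $t$ by (8).

Suppose instead that $|\ell|>\pi-D$. Because $M$ is convex, $\mu$ is even and convex, so $\mu(\ell)\ge\mu(\pi-D)$. With $\delta=(\pi-D)^2/(4\pi)$, (9) gives

$$\mu(\ell)\ge\Delta(D+\delta)\ge e^{D+\delta}-1-\frac{\pi+D}{2\pi}\ge t+\delta e^D-\frac34.$$

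The function $\delta e^D$ is log-concave in $D$. It equals $\pi/4$ at $D=0$ and exceeds $0.96$ at $D=3/2$, so it exceeds $3/4$ in between. Hence $\mu(\ell)\ge t$.

*Case 2: $D\ge3/2$.* Take $\xi$ from (17), and put $w=N(\xi)$ and $s=D+\pi w^2$. The interval $\{B_\xi\le D\}$ lies in $\Gamma$. Its right endpoint is $\omega(\sqrt{s/\pi})-\xi\ge\omega(\sqrt{s/\pi})-\omega(w)$. By (15) and (17), the right side of (18) minus the left side is at least $\int g\,d\omega$, where

$$g(r)=K(s-\pi r^2)-\mathbf 1\{r\le w\}-2te^{-\pi r^2}.$$

Since $d\omega$ is an atom at zero plus a nonincreasing density, it suffices to show that $g(0)\ge0$ and that $\int_0^cg\ge0$ for every $c>0$. Put $a_0=\pi w^2+1/2$.

If $\pi r^2\le a_0$, then $s-\pi r^2\ge1$, so (14) applies. Since $e^s-t\ge e^{\pi w^2}$ and $2e^{-1/2}>1$,

$$g(r)\ge2e^{\pi(w^2-r^2)}-1-\mathbf 1\{r\le w\}\ge0.$$

It remains to treat $\pi c^2\ge a_0$. For $a\ge a_0$, (9) gives

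$$e^aJ(s-a)\le e^{a_0}J(s-a_0)\le e^s-e^{a_0}\Bigl(1-\frac1{2\pi}\Bigr)\le e^s-1-w\le J(s)-w.$$

The third inequality uses $1+w\le e^w\le e^{\pi w^2+s_0}$ and $e^{s_0}<e^{1/2}(1-1/(2\pi))$. Now (12) and (13) give $\int_c^\infty K(s-\pi r^2)\,dr\le(J(s)-w)G(c)$. By (10) and (8),

$$\int_0^cg\ge\bigl(J(s)-w-t\bigr)\bigl(1-G(c)\bigr)\ge0.$$

This completes the proof of (18).

*Adding the predictor.* Fix a line $z_0+\mathbf Rx$ and a level $s$, and write $f(u)=R_{X'}(z_0+ux)$. Suppose $R_X(z_0+ux)\le s$, with minimizer $(\theta,\tau)$ in (4). Put

$$z=z_0+(u-\tau)x,\qquad D=s-\ln W(\theta)-\pi|z-X'\theta|^2.$$

Then $D\ge\ln(1+|\tau|/H)$. Hence $|\tau|\le(e^D-1)H$, and $u-\tau$ lies in a component $\Gamma$ of $\{f\le s\}$. Apply (18), with $-x$ in place of $x$ if $\tau<0$. It shows that $u$ lies within $\frac12\int_\Gamma M(s-f)$ of $\Gamma$.

This distance depends only on $\Gamma$, and it vanishes unless $\Gamma$ has positive length. Extending each component by that amount at both ends and summing gives

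$$\operatorname{length}\{u:R_X(z_0+ux)\le s\}\le\int_{\mathbf R}K(s-f(u))\,du. \tag{19}$$

If $x$ is orthogonal to $X'$, take $z_0\perp x$. Then $f(u)=f(0)+\pi u^2$ and $R_X(z_0+ux)=f(0)+R_1(u)$, so (19) is an equality by (10).

Integrating (19) over $x^\perp$ gives

$$V_X(s)\le\int_{[0,\infty)}V_{X'}(s-a)\,dK(a), \tag{20}$$

with equality for an orthogonal predictor. The measure $dK$ is nonnegative and does not depend on the design.

For $\rho>1$, let $\kappa(\rho)=\int_0^\infty\rho e^{-\rho s}K(s)\,ds$. By (10) and (9), $\kappa(\rho)=\sqrt\rho\,Q_1(\rho)<\infty$. Integrating (19) against $\rho e^{-\rho s}$ gives, on every line parallel to $x$,

$$\int e^{-\rho R_X(z_0+ux)}du\le\kappa(\rho)\int e^{-\rho R_{X'}(z_0+ux)}du. \tag{21}$$

The empty design has $Q(\rho)=\rho^{-m/2}$. By induction, any $p$ predictors in $\mathbf R^m$ satisfy

$$Q_X(\rho)\le\rho^{-m/2}\kappa(\rho)^p. \tag{22}$$

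*The case of equality.* Orthogonal columns give equality in (22). Otherwise, order the columns so that $c=\langle x,x_j\rangle\ne0$ for some column $x_j$ of $X'$, and consider the line through the origin. On it $R_X(ux)=R_1(u)$, because $x$ alone attains the bound (5). On the other hand,

$$R_{X'}(ux)\le\min\left\{\pi u^2,\ \ln(1+|cu|)+\pi(1-c^2)u^2\right\},$$

which is less than $\pi u^2$ for large $|u|$. So (21) is strict at $z_0=0$. Both of its sides are continuous in $z_0\in x^\perp$, by (5) and dominated convergence. Hence (22) is strict.

Now work on the column space. There $Q_X$ is finite, continuous and strictly decreasing for $\rho>1$, with limit zero. Restricting (4) to $d$ independent columns and using (3) shows that $Q_X(1)=\infty$. Thus $\rho(X)$ is the unique root of $Q_X(\rho)=1$. When $d=p$, (22) reads $Q_X(\rho)\le Q_1(\rho)^p$. Evaluating this at $\rho_0$, and iterating (20), proves the following.

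**Theorem 1** *For Gaussian regression with known variance and any design $X$ of full column rank, the minimax competitive complexity ratio against boxes containing the origin satisfies*

$$\rho(X)\le\rho_0\approx3.26863,$$

*with equality if and only if the columns of $X$ are orthogonal. The right side of (7) with $\rho=\rho(X)$ is a minimax code. Moreover, for every $s$, orthogonal designs maximize the column-space volume $V_X(s)$ among designs with $p$ independent columns.*

## V. DESIGNS OF ARBITRARY RANK

Inequality (22) also covers dependent predictors. Since $R_1(u)=\pi u^2$ up to the level $s_0$, and $J'(s)\le e^s$ beyond it,

$$\kappa(\rho)\le1+\frac{2\sqrt\rho}{\rho-1}e^{-(\rho-1)s_0}\le1+e^{-(\rho-1)/(4\pi)}\qquad(\rho\ge6). \tag{23}$$

At $\rho=6+4\pi\ln(p/d)$ we get $p\ln\kappa(\rho)\le de^{-5/(4\pi)}<(d/2)\ln6$. Hence

$$\rho(X)\le6+4\pi\ln(p/d). \tag{24}$$

Finding the worst design takes a finer argument. Put $\Lambda=\ln p$, assume that $p$ is large, and let $C$ denote absolute constants.

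*A hard design.* The construction uses successive refinement, as do sparse regression codes [15]. Let $\varepsilon=1/\ln\Lambda$ and $d=\lfloor\Lambda/\ln(3/\varepsilon)\rfloor$. The unit sphere of $\mathbf R^d$ has an $\varepsilon$-net with at most $(3/\varepsilon)^d\le p$ points. Use these points as columns, repeating some if necessary.

Subtracting $|z|x_j$ from $z$, for a suitable $j$, leaves a residual of length at most $\varepsilon|z|$. Repeating this step and using (3) gives, for $|z|\le\Lambda$,

$$R_X(z)\le\sum_{i\ge0}\ln(1+\Lambda\varepsilon^i)=:s_1=(1+o(1))\frac{(\ln\Lambda)^2}{2\ln(1/\varepsilon)}.$$

Since $d\le\Lambda$, this ball contains a cube of side $\sqrt\Lambda$. Therefore $1=Q_X(\rho(X))\ge e^{-\rho(X)s_1}\Lambda^{d/2}$, and

$$\rho(X)\ge\frac{d\ln\Lambda}{2s_1}=(1-o(1))\frac\Lambda{\ln\Lambda}. \tag{25}$$

The matching upper bound uses two preliminary facts.

*A volume bound.* The first is a variant of the Carl–Pajor estimate [2]. Given at most $p$ unit vectors $y_j\in\mathbf R^m$, and $L\ge0$, $s>0$,

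$$\operatorname{vol}\Bigl\{\sum_jc_jy_j+\zeta:\ \sum_j|c_j|\le L,\ \pi|\zeta|^2\le s\Bigr\}\le C^m\left(\frac{L\sqrt\Lambda}m+\sqrt{\frac sm}\right)^m. \tag{26}$$

To see this, divide the set by $L\Lambda/m+\sqrt{s\Lambda/m}$. By (3), the regret (4) of the design $(y_j)$ is at most $2m/\Lambda$ on the rescaled set. By (22) and (23) with $\rho=6+4\pi\Lambda$, the rescaled set has volume at most $e^{2\rho m/\Lambda+1}\rho^{-m/2}\le(C/\sqrt\Lambda)^m$.

*An ordering of the predictors.* Fix $\theta$. Given an ordered basis of the column space chosen from the columns, let $E_i$ be the span of its first $i$ members, and put

$$L_i=\sum_j\operatorname{dist}(v_j,E_i),\qquad a_i=L_{i-1}/i.$$

The $a_i$ are nonincreasing, and we set $a_i=0$ for $i>d$. Writing $\ln_+a=\ln\max(a,1)$, we claim that some ordered basis satisfies

$$\sum_i\ln_+a_i\le\ln W(\theta). \tag{27}$$

We adapt the comparison of adaptive sampling with volume sampling in [5]. At step $i$, choose column $j$ with probability $\operatorname{dist}(v_j,E_{i-1})/L_{i-1}$. Once $L_{i-1}=0$, complete the basis arbitrarily. A sequence of $k$ random choices, with index set $S$, has probability $\operatorname{vol}(v_S)/(L_0\cdots L_{k-1})$. So the mean of $a_1\cdots a_k$ is $\sum_{|S|=k}\operatorname{vol}(v_S)$, and by (3) the mean of $\sum_{k\ge0}a_1\cdots a_k$ is $W(\theta)$. Some outcome therefore has $\max_k a_1\cdots a_k\le W(\theta)$, which is (27).

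*Large rank.* Suppose $d\ge\Lambda/\ln\Lambda$. Fix $s>0$ and put $U=\sqrt{2s\Lambda/d}$. Each $z$ in the column space with $R_X(z)\le s$ can be written as $X\theta+\zeta$ with $\ln W(\theta)\le s$ and $\pi|\zeta|^2\le s$. Choose a basis satisfying (27). There is an integer $k$ with

$$0\le k\le\min(d,Ud/\Lambda),\qquad\ln_+a_{k+1}\le U-k\Lambda/d. \tag{28}$$

Indeed, if $U\ge\Lambda$ we may take $k=d$. Otherwise, failure for every $k$ would give $\sum_i\ln_+a_i>\int_0^{Ud/\Lambda}(U-y\Lambda/d)\,dy=s$.

For $i=1,2,4,\dots$ up to $k$, let $b_i=\lceil\ln_+a_i\rceil$. Monotonicity of the $a_i$ and (27) give $\sum ib_i\le2s+2k$. Classify $z$ by $k$, by the first $k$ basis columns, and by the integers $b_i$. For each $k$ there are at most $p^k2^{2s+3k}$ classes.

Within a class, split $E_k$ into the orthogonal blocks $E_{\min(2i-1,k)}\cap E_{i-1}^\perp$, indexed by the same $i$. Block $i$ has dimension $m\le i$. The projection of $z$ on it lies in a set of the form (26) with $L=ie^{b_i}$, where the $y_j$ are the normalized nonzero projections of the columns. This set has volume at most

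$$(Ce^{b_i}\sqrt\Lambda)^m\left(i/m+\sqrt{s/m}\right)^m\le(Ce^{b_i}\sqrt\Lambda)^ie^{i+\sqrt{si}}.$$

The product of these bounds over the blocks is at most $\exp(Cs+Ck\ln\Lambda)$.

On $E_k^\perp$, of dimension $m=d-k$, apply (26) with $L=(k+1)e^{U-k\Lambda/d}$, as (28) permits. Put

$$\alpha=(U+\ln\Lambda)\,e^{U-k\Lambda/d}/\sqrt\Lambda.$$

We have $k+1\le(U+\ln\Lambda)d/\Lambda$, $\sqrt{s/d}\le\alpha$ and $\alpha\ge\Lambda^{-1/2}$. The volume is therefore at most

$$(C\alpha d/m)^m\le C^d\alpha^d\Lambda^{k/2}.$$

The last bound also holds when $m=0$, where the volume is one.

The factor $e^{-k\Lambda}$ in $\alpha^d$ cancels the count $p^k$. Summing over the classes and using $k\le Ud/\Lambda$ gives

$$\ln V_X(s)\le Cs+d\left[U+\frac{CU\ln\Lambda}\Lambda+\ln(U+\ln\Lambda)-\frac12\ln\Lambda+C\right].$$

Fix $0<\eta<1$, and note that $\ln(U+\ln\Lambda)\le\ln\ln\Lambda+U/\ln\Lambda$. For large $p$, uniformly in $U$, the bracket is at most

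$$(1+\eta)U-\frac{1-\eta}2\ln\Lambda-1\le\frac{(1+\eta)^2U^2}{2(1-\eta)\ln\Lambda}-1.$$

Since $dU^2/2=s\Lambda$, we obtain

$$V_X(s)\le e^{-d+\rho_1s},\qquad\rho_1=C+\frac{(1+\eta)^2}{1-\eta}\,\frac\Lambda{\ln\Lambda}.$$

By (6), $Q_X((1+\eta)\rho_1)\le e^{-d}(1+\eta)/\eta$, which is below one for large $p$. Thus $\rho(X)\le(1+\eta)\rho_1$.

*Small rank.* Suppose $d<\Lambda/\ln\Lambda$. A unit ball has volume below 6 in every dimension, so (5) and (9) give $V_X(s)\le6J(s)e^{(d-1)s}$. Take $\rho=(1+\eta)\Lambda/\ln\Lambda$ and $\rho'=\rho-d+1\ge\eta\Lambda/\ln\Lambda$. Then $Q_X(\rho)\le3(\rho/\rho')Q_1(\rho')$, which tends to zero uniformly in $X$. Thus $\rho(X)\le\rho$ for large $p$.

Letting $\eta\to0$ and recalling (24) and (25), we obtain our second result.

**Theorem 2** *For Gaussian regression with known variance, against boxes containing the origin, every design with $p$ nonzero columns and rank $d$ has $\rho(X)\le6+4\pi\ln(p/d)$. As $p\to\infty$,*

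$$\sup_X\rho(X)=(1+o(1))\frac{\ln p}{\ln\ln p},$$

*where the supremum is over all sample sizes and all designs with $p$ nonzero columns.*

## VI. DISCUSSION

We close with three remarks on these results.

First, the constant of [14] is the exact worst case over all identifiable Gaussian regressions with known variance, whatever their dimension or condition number. The volume comparison in Theorem 1 also applies to guarantees other than a ratio. Let $\Phi$ be any nondecreasing function. A code with regret at most $\Phi(R_X)$ exists exactly when $\int e^{-\Phi(R_X)}\le1$ on the column space. If such a code exists for $p$ orthogonal predictors, then one exists for any $p$ linearly independent predictors.

Second, Stine and Foster contrasted their bounded ratio with the risk inflation of about $2\ln p$ found in [6], which already occurs for orthogonal designs. Theorem 1 shows that collinearity alone does not remove this contrast. Theorem 2 shows that the complexity ratio can diverge only when $p/d$ does, and that even then it is of smaller order than $\ln p$.

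Finally, our argument depends on the class of experts. The step leading to (16) uses intervals with one endpoint at zero, and we have not proved the analogue of Theorem 1 for the symmetric intervals also considered in [14]. Evaluating the minimax code requires the minimization (4), which need not be convex, and we make no claim about its computational cost.
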